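\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\title{Blockwise Scaled Coordinate Descent: Learning Nearly Optimal Scaling Vectors for Convex Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaled coordinate descent adds one optimal scaling factor to the coordinate step for a symmetric positive definite quadratic program. We use one factor per block of a given partition of the coordinates, applied to a few auxiliary vectors, and we show that these vectors can be learned by running the method itself. Let the $n\times n$ matrix have its spectrum in $[1/\kappa,1]$, and suppose that some $r$ unknown vectors, scaled blockwise, raise its effective smallest eigenvalue to a target $\mu\le1$. With probability $1-p$, a self-terminating procedure finds $O(r\log^2(n\kappa/p))$ vectors that raise it to at least $\mu/8$. Nothing else is assumed about the matrix, and the number of small eigenvalues removed can be proportional to $n$. The guarantee covers the two-level setup loop of adaptive aggregation multigrid with Richardson relaxation. Each scaling step requires the solution of a coarse system. For nearest-neighbor matrices on a grid of fixed dimension, whose principal submatrices on boxes obey a Weyl-type eigenvalue count, we solve these systems recursively. The expected number of exact arithmetic operations is then nearly linear in the size of the grid and polylogarithmic in $\kappa$, with no sign or diagonal dominance condition.
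\end{abstract}

\section{Introduction}

Coordinate Descent (CD) methods~\cite{Wright} have very cheap steps, but they need many of them when the objective is nearly flat in some directions. We consider the problem
\begin{equation}
\underset{\x\in\mathbb{R}^n}{\operatorname{minimize}}\ f(\x)=\tfrac12\x^T\A\x-\mb b^T\x,
\label{eq:qp}
\end{equation}
where $\A$ is symmetric and is normalized so that its eigenvalues satisfy $1/\kappa\le\lambda_1\le\dots\le\lambda_n\le1$. Randomized CD contracts the expected objective gap by the factor $1-\lambda_1/\tr(\A)$ per step~\cite{LL}.

Rusu~\cite{Rusu} combines the coordinate step with an optimal scaling of the iterate, by minimizing $f(\beta\x+\alpha\mb e_i)$ over $\alpha$ and $\beta$. The worst-case factor proved there is $1-\lambda_1/(\tr(\A)-\lambda_1)$, while the experiments show much larger gains on ill-conditioned matrices. Zverovich, Hutchings and Gauthier~\cite{ZHG} also study optimal rescaling and identify situations in which it accelerates CD. Kovalev et al.~\cite{KGGR} enrich CD with eigenvectors that are assumed to be available. Such enlargements of the search space have a natural limit: minimizing over $k$ fixed extra directions cannot raise the effective smallest eigenvalue above $\lambda_{k+1}$.

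Scaling offers a way to get many directions from few vectors. If the coordinates are divided into $J$ blocks and every block has its own factor, then $r$ stored vectors provide up to $rJ$ directions. With prescribed vectors, such as constants or rigid body motions, this is subdomain deflation~\cite{Nicolaides,FV} and the coarse correction of aggregation multigrid~\cite{VBM}. The difficulty is to find the vectors when only $\A$ is given. Spectral coarse spaces obtain them from local eigenproblems, using element matrices~\cite{GenEO} or the sparsity of $\A$~\cite{AJNT}. Adaptive and bootstrap multigrid methods~\cite{aSA,BAMG} instead apply the current solver to $\A\x=\mb 0$ from a random start and learn from the error that survives. The success of related methods in lattice field theory is attributed to the \emph{local coherence} of the low eigenvectors, observed numerically by L\"uscher~\cite{Luscher}. The analyses known to us explain why a surviving error is a useful candidate. They do not bound the number of candidates needed for a general matrix, and they do not compare the outcome with the best possible vectors.

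Guarantees against the best member of a class are known for diagonal and Laplacian preconditioners~\cite{JLMSST}. Nearly linear time solvers are known for diagonally dominant matrices~\cite{ST}, their block analogues~\cite{KLPSS}, and M-matrices~\cite{AJSS}. For discretized elliptic equations, fast methods rest on approximation properties of known local spaces~\cite{VBM,BH,Owhadi}.

In this paper, we prove that learning from surviving errors is nearly optimal for every symmetric positive definite matrix and every given partition. If $r$ vectors suffice to reach an effective smallest eigenvalue $\mu\le1$, then $O(r\log^2(n\kappa/p))$ learned vectors reach $\mu/8$ with probability $1-p$ (Theorem~\ref{thm:learn}). The procedure is given $\mu$, but not $r$ or $\kappa$. It yields a coordinate method whose number of steps, learning included, is governed by $\mu$ in place of $\lambda_1$ (Theorem~\ref{thm:cd}). That count treats a scaling, which is a coarse linear solve, as one step. We then account for all arithmetic for nearest-neighbor matrices on a grid of fixed dimension. The cost is nearly linear if suitable unknown vectors exist at every scale (Theorem~\ref{thm:grid}), and in particular under a local Weyl bound on the number of small eigenvalues (Theorem~\ref{thm:weyl}). All results are in exact arithmetic, and the constants are not optimized.

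\section{Blockwise scaled coordinate descent}

We write $\x^\star=\A^{-1}\mb b$, $\mb r=\A\x-\mb b$ and $\delta(\x)=f(\x)-f(\x^\star)=\frac12\|\x-\x^\star\|_\A^2$. Norms and distances without a subscript are Euclidean.

\subsection{Preliminaries on blockwise scaling}

Fix a partition $\Omega_1,\dots,\Omega_J$ of the coordinates. The \emph{pieces} of a vector $\z$ are its restrictions $\z_j$ to the blocks $\Omega_j$, extended by zero when needed. A subspace is \emph{split} if it has the form $\V=\V_1\oplus\dots\oplus\V_J$ with $\V_j$ supported on $\Omega_j$. Its \emph{local rank} is $\max_j\dim\V_j$. Thus the split spaces of local rank at most $r$ are exactly the spans of the pieces of $r$ vectors. A \emph{scaling step} replaces $\x$ by the minimizer of $f$ over $\x+\V$. For $J=1$ and $\V=\operatorname{span}\{\x\}$, it is the scaling of~\cite{Rusu}.

Let $\Q$ be the orthogonal projector onto $\V^\perp$, which is block diagonal. The \emph{effective smallest eigenvalue} $\mu(\V)$ is the largest number such that
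\begin{equation}
\mu(\V)\,\|\Q\x\|^2\le\x^T\A\x\quad\text{for all }\x,
\label{eq:wap}
\end{equation}
with $\mu(\mathbb{R}^n)=\infty$. In multigrid theory, \eqref{eq:wap} is called the weak approximation property. The \emph{deflated matrix} $\mb S$ is the symmetric matrix defined by $\x^T\mb S\x=\min_{\mb v\in\V}\|\x+\mb v\|_\A^2$. It satisfies $\mb S=\Q\mb S\Q$. We denote its eigenvalues on $\V^\perp$ by $s_i$.

\begin{proposition}[The deflated spectrum]\label{prop:schur}
If $\mb U$ is an orthonormal basis of $\V^\perp$, then $(\mb U^T\mb S\mb U)^{-1}=\mb U^T\A^{-1}\mb U$. Hence $s_i\in[1/\kappa,1]$ and $\mu(\V)=\min_is_i=1/\|\Q\A^{-1}\Q\|$.
\end{proposition}
\pf Let $\mb P$ be an orthonormal basis of $\V$. In the basis $[\mb P\ \mb U]$, the matrix $\mb U^T\mb S\mb U$ is the Schur complement of $\mb P^T\A\mb P$, so its inverse is the corresponding block of $\A^{-1}$. Minimizing the right side of \eqref{eq:wap} over the component of $\x$ in $\V$ gives $\mu(\V)=\min_is_i$.\eop

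Our benchmark is the best value that any $r$ vectors can give:
\begin{equation}
\mu_r=\max\{\mu(\V):\ \V\text{ is split and has local rank at most }r\}.
\end{equation}
The maximum is attained by compactness and Proposition~\ref{prop:schur}.

\begin{remark}[Comparison with a single scaling factor]
The min--max principle gives $\lambda_{r+1}\le\mu_r\le\lambda_{rJ+1}$, where $\lambda_i=\infty$ for $i>n$. The first inequality can be very far from an equality. Let $J$ be even, let the $j$th column of $\mb Z\in\mathbb{R}^{n\times J}$ be a unit vector supported on $\Omega_j$, and let $\mb O$ be a symmetric orthogonal matrix with zero diagonal. For $0<\epsilon<1$, the matrix $\A=\frac12(\mb I+(1-\epsilon)\mb Z\mb O\mb Z^T)$ has the eigenvalue $\epsilon/2$ with multiplicity $J/2$, which can be proportional to $n$. Nevertheless $\mu_1\ge1/2$, because $\A\succeq\frac12(\mb I-\mb Z\mb Z^T)$. The diagonal blocks of $\A$ all equal $\mb I/2$, so they reveal nothing about the right vector.
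\end{remark}

\subsection{The iteration for given scaling vectors}

Algorithm~\ref{alg:cd} mixes coordinate steps with occasional scaling steps. It is a randomized subspace correction method, and its analysis is standard~\cite{GO}. For later use, we also allow \emph{inexact} scaling steps. These add a random vector of $\V$ and achieve, in conditional expectation, at least half of the decrease of the exact step.

\begin{algorithm}[ht]
\caption{Blockwise scaled CD for a given split space $\V$}\label{alg:cd}
\begin{algorithmic}[1]
\Require $\A$, $\mb b$, $\V$, a starting point $\x$, and $\tau=1+\tr(\A)$.
\For{$k=1,2,\dots$}
\State Draw $i\in\{0,1,\dots,n\}$ with probabilities $1/\tau,A_{11}/\tau,\dots,A_{nn}/\tau$;
\State If $i=0$, perform a scaling step; otherwise set $\x\gets\x-(r_i/A_{ii})\mb e_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Expected decrease]\label{prop:rate}
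Let $0<\nu\le\min\{1,\mu(\V)\}$. With exact or inexact scaling steps, Algorithm~\ref{alg:cd} satisfies
\[
\E[\delta(\x^{(k+1)})\mid\x^{(k)}]\le\Bigl(1-\frac{\nu}{9\tau}\Bigr)\delta(\x^{(k)}).
\]
\end{proposition}
\pf The exact scaling step decreases $f$ by $\sigma^2/2$, where $\sigma=\max\{\mb r^T\mb v:\mb v\in\V,\ \|\mb v\|_\A\le1\}$. The expected decrease of one step is therefore at least $(\|\mb r\|^2+\sigma^2/2)/(2\tau)$. Put $\mb d=\x-\x^\star$. Since $\|\Q\mb d\|_\A\le\|\Q\mb d\|\le\|\mb d\|_\A/\sqrt\nu$, we have
\[
\|\mb d\|_\A^2=\mb r^T\Q\mb d+\mb r^T(\mb d-\Q\mb d)\le(\|\mb r\|+2\sigma)\|\mb d\|_\A/\sqrt\nu.
\]
Hence $2\nu\delta(\x)\le(\|\mb r\|+2\sigma)^2\le9(\|\mb r\|^2+\sigma^2/2)$.\eop

Only lower bounds on the decrease were used, so the coordinate step may be replaced by the joint two-dimensional step of~\cite{Rusu}.

\subsection{The proposed learning algorithm}

Fix a target $\mu\in(0,1]$ and a number $\gamma\ge1+\ln n$, and put $\theta=e^{-\gamma/16}$. A \emph{filter} is a convex nonincreasing function $w:[0,1]\to[0,1]$ such that
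\begin{equation}
e^{-2\gamma s/\mu}\le w(s)\le e^{-\gamma s/\mu}\quad\text{for }0\le s\le\mu/2.
\label{eq:filter}
\end{equation}
In particular, $w\ge\theta^4$ on $[0,\mu/8]$ and $w\le\theta^8$ on $[\mu/2,1]$. A \emph{test vector} for $\V$ is a random vector $\z\in\V^\perp$ of the form
\begin{equation}
\z=\y+\mb e,\qquad\y\sim\mathcal N(\mb 0,\Q w(\mb S)\Q),\qquad\E\|\mb e\|^2\le\theta^8/400.
\label{eq:test}
\end{equation}
The error $\mb e$ may depend on $\y$. Algorithm~\ref{alg:learn} uses the same filter in all rounds, and \eqref{eq:test} is understood conditionally on the earlier rounds.

\begin{algorithm}[ht]
\caption{Learning the scaling vectors}\label{alg:learn}
\begin{algorithmic}[1]
\Require $\A$, the partition, the target $\mu$, and $\gamma$.
\State $\V\gets\{\mb 0\}$;
\Loop
\State Draw a test vector $\z$ for $\V$;
\State If $\|\z\|\le\theta^3$, \textbf{return} $\V$;
\State $\V\gets\V+\operatorname{span}\{\z_1,\dots,\z_J\}$.
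\EndLoop
\end{algorithmic}
\end{algorithm}

Test vectors can be produced in a number of steps that does not depend on the quality of the current space. With the first construction below, Algorithm~\ref{alg:learn} is the two-level, unsmoothed form of the adaptive setup of~\cite{aSA}. The second construction uses only Algorithm~\ref{alg:cd}.

\begin{proposition}[Two constructions of test vectors]\label{prop:test}
Let $\boldsymbol\xi\sim\mathcal N(\mb 0,\mb I)$.
\begin{enumerate}
\item[i)] Take $\mb b=\mb 0$, start from $\boldsymbol\xi$ and perform an exact scaling step. Then repeat $t$ times the update $\x\gets\x-\A\x$ followed by an exact scaling step. The final $\Q\x$ is a test vector for $\gamma=2t\mu$.
\item[ii)] For integer $\gamma$, a test vector can be computed by $O((n+\tau/\mu)\gamma^2)$ steps of Algorithm~\ref{alg:cd} applied to the matrix $\A^\circ=\frac12(\A+\mu\Q)$. In expectation, $O(\gamma^2/\mu)$ of them are scaling steps, and these may be inexact.
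\end{enumerate}
\end{proposition}
\pf i) A scaling step leaves $\Q\x$ unchanged and makes $\x$ $\A$-orthogonal to $\V$, so that $\A\x=\mb S\x$. The output is thus $(\mb I-\mb S)^t\Q\boldsymbol\xi$. The function $w(s)=(1-s)^{2t}$ is a filter, because $e^{-2s}\le1-s\le e^{-s}$ on $[0,1/2]$.

ii) Let $\mb R=(\mb I+\mb S/\mu)^{-1}$ and $\y=\mb R^\gamma\Q\boldsymbol\xi$. The corresponding function $w(s)=(1+s/\mu)^{-2\gamma}$ is a filter, because $u/2\le\ln(1+u)\le u$ on $[0,1]$. For $\mb u\in\V^\perp$, the solution $\x^\circ$ of $\A^\circ\x=\mu\mb u/2$ minimizes $\x^T\A\x+\mu\|\Q\x-\mb u\|^2$. Minimizing first over the component in $\V$ shows that $\Q\x^\circ=\mb R\mb u$. Moreover,
\[
\tfrac\mu2\Q\preceq\A^\circ\preceq\mb I,\qquad\|\x^\circ\|_{\A^\circ}^2=\tfrac\mu2\mb u^T\mb R\mb u\le\tfrac\mu2\|\mb u\|^2.
\]
Put $\tau^\circ=1+\tr(\A^\circ)\le\tau+\mu n$ and $\epsilon_0=\theta^4/(40\gamma\sqrt n)$. By Proposition~\ref{prop:rate} with $\nu=\mu/2$, a run of $\lceil36\tau^\circ\mu^{-1}\ln(1/\epsilon_0)\rceil$ steps from zero gives $\E\|\Q\x-\mb R\mb u\|^2\le\epsilon_0^2\|\mb u\|^2$.

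Apply this approximation of $\mb R$ successively $\gamma$ times, starting from $\Q\boldsymbol\xi$. Since $\|\mb R\|\le1$, the root mean square errors satisfy $a_0=0$ and $a_{k+1}\le a_k+\epsilon_0(a_k+\sqrt n)$. Therefore $a_\gamma\le\sqrt n((1+\epsilon_0)^\gamma-1)\le2\gamma\epsilon_0\sqrt n=\theta^4/20$. The counts follow from $\ln(1/\epsilon_0)=O(\gamma)$, since each step is a scaling step with probability $1/\tau^\circ$.\eop

\section{Theoretical aspects of the learning algorithm}

In this section, $r\ge1$ is an integer with $\mu_r\ge\mu$. Since $\mu_n=\infty$, we may assume $r\le n$. For a split space $\V$, let $\mb u_i$ be orthonormal eigenvectors of $\mb S$ in $\V^\perp$, and define
\begin{equation}
\W=\sum_{i:\,s_i\le\mu/2}w(s_i)\mb u_i\mb u_i^T,\qquad Z=\tr(\W).
\end{equation}
The number $Z$ is a weighted count of the slow eigenvectors that remain. We call $\V$ \emph{active} if $Z\ge n\theta^8$. We first show that the pieces of one test vector capture a fraction of order $1/r$ of $Z$, however large $Z$ is. We then show that such partial captures add up.

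\subsection{Local coherence of the slow eigenvectors}

Let $\W_{jj}$ be the diagonal block of $\W$ indexed by $\Omega_j$. The next result says that these blocks behave, on average, like matrices of rank $O(r)$, whatever has been learned so far.

\begin{proposition}[Local coherence]\label{prop:coherence}
For every split space $\V$, we have $\sum_j\|\W_{jj}\|_F\ge Z/(2\sqrt r)$.
\end{proposition}
\pf Let $\V^\star$ be split, of local rank at most $r$, with $\mu(\V^\star)\ge\mu$. The space $\Q\V^\star$ is also split and has local rank at most $r$. Let $\boldsymbol\Pi$ be its orthogonal projector. For $\mb u\in\V^\perp$ and $\mb v\in\V$ we have $\Q(\mb u+\mb v)=\mb u$, and so
\[
\dist(\mb u,\Q\V^\star)^2\le\dist(\mb u+\mb v,\V^\star)^2\le\|\mb u+\mb v\|_\A^2/\mu.
\]
Minimizing over $\mb v$ gives $\mb u^T(\mb I-\boldsymbol\Pi)\mb u\le\mb u^T\mb S\mb u/\mu$. Hence $\mb u_i^T\boldsymbol\Pi\mb u_i\ge1/2$ whenever $s_i\le\mu/2$. The matrix $\boldsymbol\Pi$ is block diagonal and its blocks have Frobenius norm at most $\sqrt r$. Therefore
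\[
Z/2\le\tr(\boldsymbol\Pi\W)=\sum_j\tr(\boldsymbol\Pi_{jj}\W_{jj})\le\sqrt r\sum_j\|\W_{jj}\|_F.
\]
\eop

Let the columns of $\mb Y$ be the normalized nonzero pieces of a test vector $\z$. They are orthonormal, and they lie in $\V^\perp$ because $\V^\perp$ is split. The next space is $\V^+=\V\oplus\operatorname{range}(\mb Y)$. The following estimate is in the spirit of adaptive sampling for low-rank approximation~\cite{CETW}, with one sample serving all blocks at once.

\begin{proposition}[Capture by one test vector]\label{prop:capture}
If $\V$ is active, then $\E\tr(\mb Y^T\W\mb Y)\ge Z/(18r)$.
\end{proposition}
\pf Put $X=\sum_j\|\W_{jj}^{1/2}\z_j\|$. Since $\tr(\mb Y^T\W\mb Y)$ is the sum of $\|\W_{jj}^{1/2}\z_j\|^2/\|\z_j\|^2$ over the nonzero pieces, the Cauchy--Schwarz inequality gives $X\le\tr(\mb Y^T\W\mb Y)^{1/2}\|\z\|$, and then
\begin{equation}
(\E X)^2\le\E\tr(\mb Y^T\W\mb Y)\cdot\E\|\z\|^2.
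\label{eq:cs}
\end{equation}
As $\V$ is active, the terms in \eqref{eq:test} satisfy $\E\|\y\|^2\le Z+n\theta^8\le2Z$ and $\E\|\mb e\|^2\le Z/(400r)$. Thus $\E\|\z\|^2\le(\sqrt2+\frac1{20})^2Z$.

Every centered Gaussian vector $\mb g$ satisfies $\E\|\mb g\|\ge\sqrt{2/\pi}\,(\E\|\mb g\|^2)^{1/2}$. This follows by diagonalizing its covariance and using $(\sum_ic_i\xi_i^2)^{1/2}\ge\sum_ic_i|\xi_i|$ for convex weights $c_i$. The covariance of $\y$ dominates $\W$, so the covariance of $\y_j$ dominates $\W_{jj}$. Consequently
\[
\E\|\W_{jj}^{1/2}\y_j\|\ge\sqrt{2/\pi}\,\|\W_{jj}\|_F.
\]
The error contributes at most $\sum_j\|\W_{jj}^{1/2}\mb e_j\|\le\sum_j\tr(\W_{jj})^{1/2}\|\mb e_j\|\le\sqrt Z\|\mb e\|$, where $\mb e_j$ here denotes a piece of $\mb e$. Proposition~\ref{prop:coherence} now yields
\[
\E X\ge\Bigl(\frac1{\sqrt{2\pi}}-\frac1{20}\Bigr)\frac{Z}{\sqrt r}.
\]
The claim follows from \eqref{eq:cs}, because $(\frac1{\sqrt{2\pi}}-\frac1{20})^2/(\sqrt2+\frac1{20})^2>\frac1{18}$.\eop

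\subsection{A determinant potential}

Capturing part of an eigenvector need not remove its eigenvalue, and the remaining eigenvectors change in every round. We therefore measure progress by
\begin{equation}
\Phi(\V)=\sum_i\ln\Bigl(1+\frac{\mu\,w(s_i)}{s_i}\Bigr),
\qquad\text{and we put}\qquad\Lambda=2+2\gamma+3\ln(1+\kappa).
\end{equation}

\begin{proposition}[Decrease of the potential]\label{prop:potential}
We always have
\begin{equation}
\Phi(\V^+)\le\Phi(\V)-\tfrac23\tr(\mb Y^T\W\mb Y).
\label{eq:drop}
\end{equation}
If $\V$ is active, then $Z\le\Phi(\V)\le\Lambda Z$ and $\E\Phi(\V^+)\le(1-\frac1{27r\Lambda})\Phi(\V)$.
\end{proposition}
\pf We work in orthonormal coordinates of $\V^\perp$. Let $\mb F$ be the compression of $\A^{-1}$ to this space, whose eigenvalues are $1/s_i$. Complete $\mb Y$ to an orthogonal matrix $[\mb Y\ \mb U]$. By Proposition~\ref{prop:schur}, the matrix that plays the role of $\mb F$ for $\V^+$ is $\mb F^+=\mb U^T\mb F\mb U$.

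Define $\psi(t)=1+\mu t\,w(1/t)$ for $t\ge1$. This function is nondecreasing. It is also convex, since $t\,w(1/t)$ is the perspective of a convex function. With $\mb G=\psi(\mb F)$ we have $\Phi(\V)=\ln\det\mb G$ and $\Phi(\V^+)=\ln\det\psi(\mb F^+)$.

We use the eigenvalue form of Jensen's inequality~\cite{Bourin}, whose proof is short. Let $t_k$ be the $k$th largest eigenvalue of $\mb F^+$. On some $k$-dimensional subspace of $\operatorname{range}(\mb U)$, all unit vectors satisfy $\x^T\mb F\x\ge t_k$, and hence $\x^T\mb G\x\ge\psi(\x^T\mb F\x)\ge\psi(t_k)$. So the $k$th largest eigenvalue of $\mb U^T\mb G\mb U$ is at least $\psi(t_k)$. Together with Jacobi's identity for complementary minors, this gives
\[
\det\psi(\mb F^+)\le\det(\mb U^T\mb G\mb U)=\det\mb G\cdot\det(\mb Y^T\mb G^{-1}\mb Y).
\]
Since $\ln\det\mb M\le\tr(\mb M-\mb I)$ for positive definite $\mb M$, we obtain $\Phi(\V^+)\le\Phi(\V)-\tr(\mb Y^T(\mb I-\mb G^{-1})\mb Y)$. The eigenvalue of $\mb I-\mb G^{-1}$ on $\mb u_i$ is $w(s_i)/(w(s_i)+s_i/\mu)$. It is nonnegative, and it is at least $\frac23w(s_i)$ when $s_i\le\mu/2$. Thus $\mb I-\mb G^{-1}\succeq\frac23\W$, which proves \eqref{eq:drop}.

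A term of $\Phi$ with $s_i\le\mu/2$ is at least $\ln(1+2w(s_i))\ge w(s_i)$, so $\Phi\ge Z$. For the upper bound we distinguish three ranges.
\begin{itemize}
\item A term with $s_i>\mu/2$ is at most $2\theta^8$. For active $\V$, these terms sum to at most $2Z$.
\item A term with $\mu/(2\gamma)\le s_i\le\mu/2$ is at most $2\gamma w(s_i)$.
\item If $s_i<\mu/(2\gamma)$, then $w(s_i)\ge1/e$ by \eqref{eq:filter}. Since $s_i\ge1/\kappa$, the term is at most $\ln(1+\kappa)\le3w(s_i)\ln(1+\kappa)$.
\end{itemize}
Hence $\Phi\le\Lambda Z$. By \eqref{eq:drop} and Proposition~\ref{prop:capture}, the expected decrease is at least $Z/(27r)\ge\Phi/(27r\Lambda)$.\eop

\subsection{The number of test vectors and expected convergence}

\begin{theorem}[Nearly optimal scaling vectors]\label{thm:learn}
Let $\A$ be symmetric, of order at most $n$, with spectrum in $[1/\kappa,1]$, and fix any partition of its coordinates. Let $\mu\in(0,1]$, let $r\ge1$ satisfy $\mu_r\ge\mu$, let $0<p\le1/2$, and let $\gamma\ge16\ln(6n/p)$. With probability at least $1-p$, Algorithm~\ref{alg:learn} stops after adding the pieces of at most
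\begin{equation}
m=\lceil27r\Lambda(\gamma+\ln\Lambda)\rceil
\label{eq:m}
\end{equation}
test vectors and returns a space with $\mu(\V)\ge\mu/8$. For $\gamma=O(\log(n/p))$, we have $m=O(r\log^2(n\kappa/p))$.
\end{theorem}
\pf The preceding propositions use $n$ only as an upper bound on the order. Let $\V^{(0)},\V^{(1)},\dots$ be the spaces obtained when the stopping test is ignored. We bound the probabilities of three events.

The first event is that $\V^{(0)},\dots,\V^{(m)}$ are all active. We have $\Phi(\V^{(0)})\le n\ln(1+\kappa)\le n\Lambda$ and $\Phi\ge0$. By Proposition~\ref{prop:potential} and induction, the expectation of $\Phi(\V^{(m)})$ times the indicator of this event is at most $n\Lambda e^{-m/(27r\Lambda)}\le n\theta^{16}$. On the event, $\Phi(\V^{(m)})\ge n\theta^8$. Its probability is therefore at most $\theta^8$.

The second event is that the stopping test fails at the first inactive space. There $\E\|\y\|^2\le2n\theta^8$, so $\E\|\z\|^2\le3n\theta^8$. By Markov's inequality, $\|\z\|>\theta^3$ has probability at most $3n\theta^2$.

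The third event is that the algorithm returns a space with $\mu(\V)<\mu/8$. For such a space, some $\mb u_i^T\y$ is a centered Gaussian variable of variance at least $\theta^4$. Hence
\[
\mathbb P(\|\z\|\le\theta^3)\le\mathbb P(|\mb u_i^T\y|\le2\theta^3)+\mathbb P(\|\mb e\|>\theta^3)\le2\theta\sqrt{2/\pi}+\theta^2/400\le2\theta.
\]
Every round that does not stop increases $\dim\V$, so only the first $n$ rounds can have $\mu(\V)<\infty$. The third event thus has probability at most $2n\theta$.

The three probabilities sum to at most $6n\theta\le p$. If none of the events occurs, the conclusion holds.\eop

\begin{theorem}[Coordinate descent at the learned rate]\label{thm:cd}
Under the assumptions of Theorem~\ref{thm:learn}, take $\gamma=\lceil16\ln(6n/p)\rceil$ and use the test vectors of Proposition~\ref{prop:test} ii). With probability at least $1-p$, the learning ends within
\[
O\bigl(r\,(n+\tau/\mu)\log^4(n\kappa/p)\bigr)
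\]
coordinate and scaling steps, where $\tau=1+\tr(\A)$, and returns a space of local rank at most $m$ with the following property. For every $\mb b$ and every starting point, Algorithm~\ref{alg:cd} satisfies
\[
\E\,\delta(\x^{(k)})\le\Bigl(1-\frac{\mu}{72\tau}\Bigr)^k\delta(\x^{(0)}).
\]
\end{theorem}
\pf On the event of Theorem~\ref{thm:learn}, at most $m+1$ test vectors are drawn, and each costs $O((n+\tau/\mu)\gamma^2)$ steps. Proposition~\ref{prop:rate} then applies with $\nu=\mu/8$.\eop

When $\lambda_n=1$ we have $\tau\le2\tr(\A)$, so this is the rate of~\cite{LL} with $\lambda_1$ replaced by a constant multiple of $\mu$. A scaling step, however, solves a system of order up to $mJ$. The next section accounts for this cost.

\section{Recursive scaling on grids}

Fix a dimension $d$, and let $\ell$ be a power of two. A \emph{grid matrix} is a symmetric positive definite matrix whose unknowns are attached to the $N=\ell^d$ sites of $\{1,\dots,\ell\}^d$, with $A_{ij}=0$ unless the sites of $i$ and $j$ are within $\ell_\infty$-distance one. A site may carry several unknowns or none. For a power of two $h\le\ell$, we write $\mu_r(\A,h)$ for the value of $\mu_r$ associated with the partition into cubes of side $h$. We count exact arithmetic operations, square roots, and uniform or Gaussian samples at unit cost.

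\subsection{The coarse matrices}

Before coarsening by a factor $H$, we apply a polynomial that multiplies the small eigenvalues by almost $H^2$. This follows the ideas of prolongator smoothing~\cite{VBM} and repeated squaring~\cite{PS}. Below, $T_H$ is the Chebyshev polynomial of degree $H$.

\begin{proposition}[The coarsening polynomial]\label{prop:poly}
For an integer $H\ge2$ and $0<\eta\le1$, there is a polynomial $g$ of degree $H$ with $g(0)=0$ such that, for $0<\lambda\le1$,
\[
0<g(\lambda)\le1,\qquad\frac1{g(\lambda)}\le\frac{1+\eta}{H^2\lambda}+\frac2\eta.
\]
\end{proposition}
\pf Choose $\zeta>1$ with $T_H(\zeta)=1+2\eta$, and put
\[
g(\lambda)=\frac{1+2\eta-T_H(\zeta-(1+\zeta)\lambda)}{2+2\eta}.
\]
The argument of $T_H$ lies in $[-1,\zeta]$, where $T_H\ge-1$, so $g\le1$. If the argument is at least one, then $T_H'\ge H^2$ on $[1,\infty)$ gives $g(\lambda)\ge H^2\lambda/(1+\eta)$. Otherwise $T_H\le1$ there, and $g(\lambda)\ge\eta/(1+\eta)\ge\eta/2$.\eop

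When $H$ is a power of two, $\zeta$ is obtained by repeated square roots. The next result shows that a coarse matrix inherits the benchmark with the \emph{same} $r$, however many vectors were used to define it. The logarithmic factors of Theorem~\ref{thm:learn} therefore do not accumulate in the local rank.

\begin{proposition}[Inheritance]\label{prop:inherit}
Let $\A\preceq\mb I$ be a grid matrix, let $2\le H\le\ell$ be a power of two, and let $\mb B=g(\A)$. Let $\mb P$ be a block diagonal orthonormal basis of any space that is split over the cubes of side $H$. Then $\mb P^T\mb B\mb P$ is a grid matrix on the grid of side $\ell/H$, and for every power of two $h\le\ell/H$,
\begin{equation}
\frac1{\mu_r(\mb P^T\mb B\mb P,h)}\le\frac1{\mu_r(\mb B,Hh)}\le\frac{1+\eta}{H^2\mu_r(\A,Hh)}+\frac2\eta.
\label{eq:inherit}
\end{equation}
\end{proposition}
\pf The matrix $\mb B$ couples only sites within distance $H$, and hence only equal or adjacent cubes. Let $\V^\star$ attain $\mu_r(\mb B,Hh)$. Then $\mb P^T\V^\star$ is split over the coarse cubes of side $h$ and has local rank at most $r$. For every coarse vector $\y$,
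\[
\dist(\y,\mb P^T\V^\star)^2\le\dist(\mb P\y,\V^\star)^2\le\y^T\mb P^T\mb B\mb P\y/\mu_r(\mb B,Hh).
\]
This is the first inequality. The second follows from $\mb B^{-1}\preceq(1+\eta)H^{-2}\A^{-1}+(2/\eta)\mb I$ and the last formula of Proposition~\ref{prop:schur}.\eop

\subsection{Recursive algorithm and computational cost}

\begin{theorem}[Nearly linear cost]\label{thm:grid}
Fix $d$. Let $\A$ be a grid matrix on $N$ sites, with at most $m_0$ unknowns per site and spectrum in $[1/\kappa,1]$. Suppose that, for some $r,K\ge1$,
\begin{equation}
\mu_r(\A,h)\ge\frac1{Kh^2}\quad\text{for every power of two }h\le\ell.
\label{eq:poincare}
\end{equation}
Given $\A$, its sites, $\mb b$, the numbers $r,K,\kappa$, and $0<\epsilon\le1/2$, a randomized algorithm returns $\x$ with $\E\,\delta(\x)\le\epsilon\,\delta(\mb 0)$. Its expected number of operations is at most
\[
N\cdot\operatorname{poly}\bigl(m_0,r,K,\log(2N\kappa)\bigr)\cdot\log(1/\epsilon).
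\]
\end{theorem}
\pf \emph{Parameters.} Let $n\le m_0N$ be the order of $\A$, and put
\[
\eta=\frac1{1+\log_2\ell},\qquad\bar\kappa=\max\Bigl\{\kappa,\frac4\eta\Bigr\},\qquad\mu=\frac1{3K+4/\eta},\qquad p=\frac1{4\bar\kappa^2}.
\]
Let $\gamma=\lceil16\ln(6n/p)\rceil$, let $m$ be given by \eqref{eq:m} with $\bar\kappa$ in place of $\kappa$, and let $\bar m=\max\{m_0,m\}$. The power of two $H\ge2$ is chosen at the end.

Let $\mathcal C_t$ be the class of grid matrices $\mb M$ on the grid of side $\ell_t=\ell/H^t\ge1$ that have order at most $n$, at most $\bar m$ unknowns per site, spectrum in $[1/\bar\kappa,1]$, and
\[
1/\mu_r(\mb M,h)\le(1+\eta)^tKh^2+4/\eta\quad\text{for all powers of two }h\le\ell_t.
\]
Then $\A\in\mathcal C_0$. By downward induction on $t$, we construct a procedure $\textsc{Solve}_t$ for systems $\mb M\x^\star=\mb c$ with $\mb M\in\mathcal C_t$, whose output satisfies
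\begin{equation}
\E\|\x-\x^\star\|_{\mb M}^2\le\tfrac12\|\x^\star\|_{\mb M}^2.
\label{eq:half}
\end{equation}
If $\ell_t<H$, it uses a direct method.

\emph{The recursive step.} Let $\ell_t\ge H$ and $\mb B=g(\mb M)$. Since $g(\lambda)=\lambda q(\lambda)$ for a polynomial $q$, the vector $\x^\star$ also solves $\mb B\x=q(\mb M)\mb c$. Since $(1+\eta)/H^2\le1/2$ and $2/\eta\le\bar\kappa/2$, the spectrum of $\mb B$ lies in $[1/\bar\kappa,1]$. By \eqref{eq:inherit},
\[
1/\mu_r(\mb B,Hh)\le(1+\eta)^{t+1}Kh^2+4/\eta.
\]
This has two consequences. First, $t+1\le1/\eta$ gives $(1+\eta)^{t+1}\le3$, so $\mu_r(\mb B,H)\ge\mu$. Second, Proposition~\ref{prop:inherit} shows that $\mb P^T\mb B\mb P\in\mathcal C_{t+1}$ for every split space of local rank at most $m$.

The procedure runs Algorithm~\ref{alg:learn} for $\mb B$ on the cubes of side $H$, with the test vectors of Proposition~\ref{prop:test} ii), and stops it if it attempts more than $m$ additions. It then runs Algorithm~\ref{alg:cd} on $\mb B\x=q(\mb M)\mb c$ from zero for $\lceil72(1+\tr\mb B)\mu^{-1}\ln(1/p)\rceil$ steps. Because $\Q\mb P=\mb 0$, every scaling step in either phase is a linear system with matrix $\mb P^T\mb B\mb P$, up to a factor $1/2$. We perform it by one call to $\textsc{Solve}_{t+1}$, with fresh randomness. By \eqref{eq:half} at level $t+1$, this is a valid inexact scaling step.

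By Theorem~\ref{thm:learn}, the learned space satisfies $\mu(\V)\ge\mu/8$ except with probability $p$. Even in the exceptional case, Proposition~\ref{prop:rate} shows that the expected error does not increase. Hence $\E\|\x-\x^\star\|_{\mb B}^2\le2p\|\x^\star\|_{\mb B}^2$. Both $\mb B$ and $\mb M$ have their spectra in $[1/\bar\kappa,1]$, and $2p\bar\kappa^2=1/2$, so \eqref{eq:half} follows.

\emph{The cost.} By Proposition~\ref{prop:test} ii), the expected number of recursive calls is at most a number $\Gamma=O(m\gamma^2/\mu)$, which depends on neither $H$ nor $t$. The number of coordinate steps is $O(\ell_t^d\bar m\Gamma)$. Choose $H$ as the least power of two with $H^d\ge2\Gamma$, where $\Gamma\ge1$.

The rows of $\mb B$ have at most $\bar m(2H+1)^d$ nonzero entries, and the blocks of $\mb P$ and $\Q$ have at most $\bar mH^d$ rows. So forming these matrices and all other nonrecursive work, including the base case, cost at most $C\ell_t^d$, where $C$ is polynomial in $m_0,r,K$ and $\log(2N\kappa)$. The largest expected cost $E_t$ of $\textsc{Solve}_t$ thus satisfies $E_t\le C\ell_t^d+\Gamma E_{t+1}$. Since $\ell_{t+1}^d\le\ell_t^d/(2\Gamma)$, induction gives $E_t\le2C\ell_t^d$. Finally, we apply $\textsc{Solve}_0$ to the residual equation $\lceil\log_2(1/\epsilon)\rceil$ times.\eop

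\subsection{A sufficient condition on the eigenvalues}

Condition \eqref{eq:poincare} is a Poincar\'e inequality in which the constant functions are replaced by unknown local spaces. It follows from a count of eigenvalues. We say that a grid matrix satisfies the \emph{local Weyl bound} with constant $\rho\ge1$ if, for every box $\omega$ of sites with all sides at most $s$, the principal submatrix $\A_\omega$ satisfies
\begin{equation}
\#\{\text{eigenvalues of }\A_\omega\text{ in }[0,\lambda]\}\le\rho\,(1+s^2\lambda)^{d/2}\quad\text{for }0<\lambda\le1.
\label{eq:weyl}
\end{equation}

\begin{theorem}[The local Weyl bound suffices]\label{thm:weyl}
Fix $d$. Let $\A$ be a grid matrix on $N$ sites, with spectrum in $[1/\kappa,1]$, that satisfies \eqref{eq:weyl}. Put $L=\lceil\ln(2\sqrt{N\kappa})\rceil$. Then \eqref{eq:poincare} holds with $r=\lceil\rho(2L)^d\rceil$ and $K=9L^2$. Consequently, given $\rho$ and $\kappa$, problem \eqref{eq:qp} is solved to expected relative gap $\epsilon\le1/2$ in an expected number of operations at most
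\[
N\cdot\operatorname{poly}\bigl(\rho,\log(2N\kappa)\bigr)\cdot\log(1/\epsilon).
\]
\end{theorem}
\pf Fix $h$, and put $D=Lh$, $a=1/(4h^2)$ and
\[
\varphi(\lambda)=T_D\Bigl(\frac{1+a-2\lambda}{1-a}\Bigr)\Big/T_D\Bigl(\frac{1+a}{1-a}\Bigr).
\]
Then $\varphi(0)=1$, $|\varphi|\le1$ on $[0,1]$, and $|\varphi|\le2e^{-2D\sqrt a}\le(N\kappa)^{-1/2}$ on $[a,1]$. Markov's inequality for polynomials gives $|\varphi'|\le2D^2$ on $[0,1]$. Thus $|1-\varphi(\lambda)|\le\min\{2,2D^2\lambda\}\le2D\sqrt\lambda$, and
\[
\|\x-\varphi(\A)\x\|\le2D\|\x\|_\A.
\]

Let $\Omega_j$ be a cube of side $h$, and let $\omega$ be the box of sites within distance $D$ of it. Since $\varphi$ has degree $D$ and $\A$ couples only neighbors, the vectors $\varphi(\A)\x$ and $\varphi(\A_\omega)\x_\omega$ agree on $\Omega_j$. Let $\V_j$ be spanned by the restrictions to $\Omega_j$ of the eigenvectors of $\A_\omega$ with eigenvalue at most $a$. By \eqref{eq:weyl},
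\[
\dim\V_j\le\rho\bigl(1+(1+2L)^2/4\bigr)^{d/2}\le\rho(2L)^d.
\]
The $j$th piece of $\varphi(\A)\x$ lies within distance $(N\kappa)^{-1/2}\|\x\|$ of $\V_j$. There are at most $N$ cubes, so $\V=\bigoplus_j\V_j$ satisfies $\dist(\varphi(\A)\x,\V)^2\le\|\x\|^2/\kappa\le\|\x\|_\A^2$. It follows that
\[
\dist(\x,\V)\le(2D+1)\|\x\|_\A\le3Lh\|\x\|_\A,
\]
which is \eqref{eq:poincare}. Taking $s=\lambda=1$ in \eqref{eq:weyl} gives $m_0\le2^{d/2}\rho$, and Theorem~\ref{thm:grid} applies.\eop

\begin{remark}[Scope of the assumption]
The bound \eqref{eq:weyl} is the eigenvalue count of the grid Laplacian. By the min--max principle, it survives an increase of the quadratic form, a change to a spectrally equivalent matrix, well-conditioned changes of basis at the individual sites, and perturbations of bounded rank, with a suitable new $\rho$. The algorithm is given no comparison matrix, element matrices or near-null vectors. The local spaces in the last proof are related to spectral coarse spaces~\cite{GenEO,AJNT} and to the low-rank structure of discrete Green's functions~\cite{BH}. We are not aware of an earlier nearly linear bound for grid matrices under an eigenvalue count alone.
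\end{remark}

\section{Conclusions}

With one scaling factor per block, a few vectors can remove a large part of the lower spectrum from the rate of coordinate descent. For every symmetric positive definite matrix and every given partition, the errors left by the method supply such vectors. Compared with the best choice, they lose a constant factor in the effective eigenvalue and a squared logarithm in number. For nearest-neighbor grid matrices of fixed dimension that satisfy the local Weyl bound, the recursive method has nearly linear arithmetic cost. We have not addressed the choice of the partition, the necessity of the logarithmic factors, or finite precision, and the recursive method is a complexity result whose practical performance we have not tested.

\end{document}
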